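# On the Number and Size of Semidefinite Blocks Needed for the 2-Circulant Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis and Letchford gave an $O(n^5)$ separation algorithm for a generalisation of the *2-circulant* inequalities for the max-cut problem. Their algorithm also yields a linear extended formulation with $O(n^5)$ inequalities. We determine how far this formulation can be compressed with semidefinite constraints. For $1\le b\le n^3$, the least number of semidefinite blocks of order at most $b$ in a relaxation of the cut polytope that implies the 2-circulant inequalities is
$$n^5/\min\{b^2,\ \sqrt n\,b^{3/2}\},$$
to within a factor $O(\log^6(2b))$. In particular, every such relaxation has $\Omega(n^5/\log^6 n)$ matrix entries. The lower bound is unconditional, allows arbitrary auxiliary variables, and already holds for the inequalities of any one fixed length. We also determine the corresponding exponent for every fixed valid inequality.

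**Keywords:** max-cut problem, extended formulations, semidefinite programming.

## 1 Introduction

In the *max-cut* problem, we are given an edge-weighted graph on $n$ nodes, and must split the nodes into two sets so that the edges between them have maximum total weight. Exact algorithms rely on *linear programming* (LP) or *semidefinite programming* (SDP) relaxations, strengthened with valid inequalities (see [6]).

One useful family consists of the *2-circulant* inequalities of Poljak and Turzik [22]. Kaparis and Letchford [11] separate a generalisation of them by solving $O(n^2)$ shortest-path problems in a digraph with $O(n^3)$ arcs. If each shortest-path problem is replaced by its system of node potentials, one obtains an LP with $O(n^5)$ inequalities that implies the whole family.

It is natural to ask whether the exponent 5 can be lowered. For running time, the obvious route to a lower bound is through hardness hypotheses for weighted clique and shortest-path problems, and these have recently been refuted [1]. We study the size of the formulation instead, where unconditional bounds are possible. We allow semidefinite constraints, since one matrix inequality can imply many linear ones.

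Our main result gives the trade-off between the number of semidefinite blocks and their order $b$. Up to a factor $O(\log^6(2b))$, the number of blocks that is necessary and sufficient is

- $n^5/b^2$, when $1\le b\le n$;
- $n^{9/2}/b^{3/2}$, when $n\le b\le n^3$.

Thus the family can be packed into $O(n^3)$ blocks of order $n$, or into one block of order $O(n^3)$, but no packing has substantially fewer than $n^5$ matrix entries. The lower bound applies to any relaxation of the cut polytope that implies the 2-circulant inequalities of some fixed length. It therefore covers every generalisation of the family. It concerns relaxations that are chosen before the edge weights, and it is not a bound on the running time of separation algorithms.

Section 2 reviews earlier work. The lower bound is proved in Section 3, and the matching construction is given in Section 4. Section 5 treats other valid inequalities, and Section 6 contains some closing remarks.

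Throughout, $V_n=\{1,\dots,n\}$ and $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. The symbol $\mathbb E$ denotes the uniform average over sign vectors. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write
$$\varphi(b)=\min\{b^2,\ \sqrt n\,b^{3/2}\}.$$
This function is increasing, and $\varphi(tb)\le t^2\varphi(b)$ for $t\ge1$.

## 2 Literature Review

### 2.1 The 2-circulant inequalities

Each $s\in\{\pm1\}^n$ defines a cut vector $x$, with $x(u,v)=(1-s_us_v)/2$. The convex hull of these vectors is the *cut polytope* $\mathrm{CUT}_n$ [4].

Let $c\ge5$ be congruent to 1 modulo 4, and let $v_0,\dots,v_{c-1}$ be distinct nodes. The 2-circulant inequality of *length* $c$ is
$$\sum_{i=0}^{c-1}\big(x(v_i,v_{i+1})+x(v_i,v_{i+2})\big)\le 3(c-1)/2, \tag{1}$$
with indices modulo $c$. It defines a facet of $\mathrm{CUT}_n$ [22]. For $c=5$ it says that at most six edges of a 5-clique are cut. As observed in [11], it is equivalent to
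$$\sum_{i=0}^{c-1}\Delta(v_i,v_{i+1},v_{i+2})\ge3, \tag{2}$$
where $\Delta(p,q,r)=3-x(p,q)-x(q,r)-2x(p,r)$. The slack of (2) is twice that of (1).

A *literal* is a node $v$ or its switched copy $\bar v$. We extend $x$ to literals by setting $x(p,p)=0$ and $x(\bar p,q)=1-x(p,q)$. The *triangle inequalities* then state that $x(p,q)+x(q,r)+x(p,r)\le2$ for all literals $p,q,r$. Replacing $q$ by $\bar q$ gives $x(p,r)\le x(p,q)+x(q,r)$.

By the *extended family*, we mean the inequalities (2) for all lengths $c\equiv1 \pmod 4$ and all sequences of literals, with repetitions allowed. It contains every inequality generated by the algorithms in [11]. Other separable families containing (1) are given in [12, 17, 18].

### 2.2 Extended formulations

A *relaxation with block orders* $b_1,\dots,b_N$ is a set $P\supseteq\mathrm{CUT}_n$ that is the projection onto the $x$-space of a system of linear equations and constraints
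$$L_i(x,y)\succeq0\qquad(i=1,\dots,N).$$
Here $L_i$ is an affine map into the real symmetric matrices of order $b_i$. There is no limit on the number of equations or of auxiliary variables $y$. A linear inequality is a block of order 1. The number of *entries* is $\sum_i b_i^2$. The relaxation *implies* an inequality if every point of $P$ satisfies it.

We need the following standard form of the factorisation theorem [8, 10, 24].

**Lemma 1** *For any such relaxation, there are matrices $B_i(s)\succeq0$ of order $b_i$ with the following property. For every implied inequality, there are $\lambda\ge0$ and $A_i\succeq0$ such that the slack of the inequality at each cut $s$ equals $\lambda+\sum_i\mathrm{Tr}(A_iB_i(s))$.*

**Proof.** Let $Q$ be the feasible region in the $(x,y)$-space, and take a point in its relative interior. The kernel of $L_i$ at this point lies in the kernel of $L_i$ at every point of the affine hull of $Q$. Restrict the variables to this affine hull, and each block to the orthogonal complement of that kernel. The system is now strictly feasible.

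By SDP duality, the slack of an implied inequality equals $\lambda+\sum_i\mathrm{Tr}(A_iL_i(x,y))$ on $Q$. Let $B_i(s)$ be the value of $L_i$ at a fixed point of $Q$ that projects to the cut $s$. $\square$

### 2.3 Lower bounds

The closest earlier results are the following.

- Lee, Raghavendra and Steurer [16, Theorem 1.8] consider a fixed nonnegative function on the cube with sum-of-squares degree $d+2$, applied to all subsets of the appropriate size of $n$ variables. They show that a single block must have order $\Omega((n/\log n)^{d/4})$, while order $1+n^{1+d/2}$ suffices. For (1) with $c=5$ the degree is 6, so their lower bound is $\Omega(n/\log n)$. Related bounds for LPs appear in [5, 16].
- Fawzi and Parrilo [7] prove that an exact formulation of $\mathrm{CUT}_n$ needs exponentially many blocks of any fixed order. Song and Parrilo [23] bound the number of small blocks needed to approximate the semidefinite cone.
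- Kothari and Lin [13] and Pelleriti and Pokutta [21] prove exponential or nearly exponential bounds for SDP relaxations of constraint satisfaction and other problems.

These results do not give the exponent for a polynomial-size relaxation such as ours.

Our proof takes three ideas from [16]: testing a factorisation against a signed function, normalising its row factors, and using matrix polynomials of low degree. We add a simplicial complex attached to each block, which records the monomials that the block can use. This turns the lower bound into a counting problem for hypergraphs.

## 3 The New Lower Bound

Subsection 3.1 bounds the contribution of one block, for an arbitrary inequality on $k$ nodes. Subsection 3.2 solves the resulting combinatorial problem for the 5-clique. Subsection 3.3 combines the two.

### 3.1 The contribution of one block

Fix $k$, and let $\mathcal T$ be the set of ordered $k$-tuples of distinct nodes of $V_n$. For $S=(v_1,\dots,v_k)$, write $s_S=(s_{v_1},\dots,s_{v_k})$. In set operations, $S$ stands for its underlying set.

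A *complex* is a family of sets, called *faces*, that contains $\emptyset$ and is closed under taking subsets. A complex $\mathcal K$ on $V_n$ and a tuple $S$ induce the complex
$$\mathcal K[S]=\{T\subseteq[k]:\{v_i:i\in T\}\in\mathcal K\}.$$
A function $g:\{\pm1\}^k\to\mathbb R$ is *carried by* a complex $\Gamma$ on $[k]$ if it is a linear combination of the monomials $\prod_{i\in T}z_i$ with $T\in\Gamma$.

**Definition 1** *A* test *consists of a function $D:\{\pm1\}^k\to[-1,1]$ and a number $0<\varepsilon\le1$. A complex $\Gamma$ on $[k]$ is* safe *if $\mathbb E[Dg^2]\ge\varepsilon\,\mathbb E[g^2]$ for every $g$ carried by $\Gamma$.*

*We let $u(b,\ell)$ be the largest possible number of tuples $S\in\mathcal T$ with $\mathcal K[S]$ unsafe. The maximum is over complexes $\mathcal K$ on $V_n$ that have at most $2^kb\ell^h$ faces of size $h$, for $h=1,\dots,k$.*

**Proposition 1** *Let $A_S$ ($S\in\mathcal T$) and $B(s)$ ($s\in\{\pm1\}^n$) be positive semidefinite matrices of order $b$. Suppose that $M(S,s)=\mathrm{Tr}(A_SB(s))$ never exceeds 1. Then*
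$$\sum_{S\in\mathcal T}\mathbb E\big[D(s_S)M(S,s)\big]\ \ge\ -2\sum_{j\ge0}2^{-j}\,u\big(b,\ C(j+1)\log(2b)\big),$$
*where $C\ge1$ depends only on $k$ and $\varepsilon$.*

**Proof.** Tuples with $\mathbb E\,M(S,s)=0$ contribute nothing. Fix $j\ge0$, and put $\mu=2^{-j}$. Let $\mathcal S$ be the set of tuples with $\mu/2<\mathbb E\,M(S,s)\le\mu$, and assume that it is non-empty. Set
$$m=\Big\lceil\frac4\varepsilon\ln\frac{64b}{\varepsilon^2\mu}\Big\rceil,\qquad \ell=\frac{48km}{\varepsilon^2}.$$
Then $\ell\le C(j+1)\log(2b)$ for a suitable $C$. It suffices to show that the tuples in $\mathcal S$ contribute at least $-2\mu\,u(b,\ell)$.

*Step 1: the complex.* Let $W=\sum_{S\in\mathcal S}A_S$. Restrict all matrices to the range of $W$. Replace $A_S$ by $W^{-1/2}A_SW^{-1/2}$, and $B(s)$ by $W^{1/2}B(s)W^{1/2}$. This preserves $M(S,s)$ for $S\in\mathcal S$ and does not increase the order. We may therefore assume that $\sum_{S\in\mathcal S}A_S=I$.

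For $T\subseteq V_n$, let $A(T)$ be the sum of $A_S$ over the tuples $S\in\mathcal S$ that contain $T$. Call $T$ *heavy* if $\|A(T)\|\ge\ell^{-|T|}$, and *light* otherwise. The empty set is heavy. Since
$$\sum_{|T|=h}\mathrm{Tr}\,A(T)=\binom kh\mathrm{Tr}\,I\le2^kb,$$
there are at most $2^kb\ell^h$ heavy sets of size $h$.

Let $\mathcal K$ consist of the sets all of whose subsets are heavy. Let $\mathcal S_0$ be the set of $S\in\mathcal S$ with $\mathcal K[S]$ safe, and let $\mathcal S_1=\mathcal S\setminus\mathcal S_0$. Then $|\mathcal S_1|\le u(b,\ell)$. Define
$$F(s)=\sum_{S\in\mathcal S_0}D(s_S)A_S+\varepsilon\sum_{S\in\mathcal S_1}A_S,\qquad R(s)=(2I-F(s))^m.$$
We have $-I\preceq F(s)\preceq I$. The entries of $R$ are polynomials of degree at most $km$, so we can write $R(s)=\sum_{|U|\le km}R_U\prod_{v\in U}s_v$.

*Step 2: a trace inequality.* We claim that
$$\mathbb E\,\mathrm{Tr}(FR^2)\ge(\varepsilon/2)\,\mathbb E\,\mathrm{Tr}(R^2). \tag{3}$$
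For a matrix-valued function $X$, put $\|X\|_S^2=\mathbb E\|A_S^{1/2}X(s)\|_F^2$. Then $\sum_{S\in\mathcal S}\|R\|_S^2=\mathbb E\,\mathrm{Tr}(R^2)$.

For $S\in\mathcal S_0$, write $R=R'_S+R''_S$, where $R'_S$ collects the terms with $U\cap S\in\mathcal K$. Distinct monomials are orthogonal, so $\|R\|_S^2=\|R'_S\|_S^2+\|R''_S\|_S^2$. Once the signs outside $S$ are fixed, every entry of $A_S^{1/2}R'_S$ is carried by the safe complex $\mathcal K[S]$. Using this, $|D|\le1$ and the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}
\mathbb E\big[D(s_S)\mathrm{Tr}(A_SR^2)\big]
&\ge\varepsilon\|R'_S\|_S^2-2\|R'_S\|_S\|R''_S\|_S-\|R''_S\|_S^2\\
&\ge\tfrac{3\varepsilon}4\|R'_S\|_S^2-\big(\tfrac4\varepsilon+1\big)\|R''_S\|_S^2\\
&\ge\tfrac{3\varepsilon}4\|R\|_S^2-\tfrac6\varepsilon\|R''_S\|_S^2 .
\end{aligned} \tag{4}$$

If $U\cap S\notin\mathcal K$, then $U\cap S$ contains a non-empty light set. Hence, for $|U|\le km$,
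$$\sum_{S\in\mathcal S_0:\ U\cap S\notin\mathcal K}A_S\ \preceq\sum_{T\subseteq U,\ T\text{ light}}A(T)\ \preceq\ \big((1+1/\ell)^{km}-1\big)I\ \preceq\ \frac{\varepsilon^2}{24}\,I.$$
By orthogonality again,
$$\sum_{S\in\mathcal S_0}\|R''_S\|_S^2\le\frac{\varepsilon^2}{24}\sum_U\|R_U\|_F^2=\frac{\varepsilon^2}{24}\,\mathbb E\,\mathrm{Tr}(R^2).$$
Now sum (4) over $\mathcal S_0$, and add $\varepsilon\|R\|_S^2$ for each $S\in\mathcal S_1$. This gives (3).

*Step 3: the smallest eigenvalue.* Inequality (3) says that
$$\mathbb E\sum_\xi(\xi-\varepsilon/2)(2-\xi)^{2m}\ge0,$$
where $\xi$ runs over the eigenvalues of $F(s)$. For each $s$, the positive terms sum to at most $b(2-\varepsilon/2)^{2m}$. An eigenvalue below $\varepsilon/4$ contributes at most $-(\varepsilon/4)(2-\varepsilon/4)^{2m}$. The probability $\pi$ that $F(s)$ has such an eigenvalue therefore satisfies
$$\pi\le\frac{4b}\varepsilon\Big(\frac{2-\varepsilon/2}{2-\varepsilon/4}\Big)^{2m}\le\frac{4b}\varepsilon\,e^{-\varepsilon m/4}\le\frac{\varepsilon\mu}{16}.$$

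*Step 4: conclusion.* We have $\mathrm{Tr}\,B(s)=\sum_{S\in\mathcal S}M(S,s)$. This is at most $|\mathcal S|$ for every $s$, and at least $\mu|\mathcal S|/2$ on average.

If $F(s)\succeq(\varepsilon/4)I$, then $\mathrm{Tr}(FB)\ge(\varepsilon/4)\mathrm{Tr}\,B$. Otherwise, we still have $\mathrm{Tr}(FB)\ge-\mathrm{Tr}\,B\ge(\varepsilon/4)\mathrm{Tr}\,B-2|\mathcal S|$. Thus
$$\mathbb E\,\mathrm{Tr}(FB)\ge|\mathcal S|(\varepsilon\mu/8-2\pi)\ge0.$$
Finally,
$$\sum_{S\in\mathcal S}\mathbb E\big[D(s_S)M(S,s)\big]=\mathbb E\,\mathrm{Tr}(FB)+\sum_{S\in\mathcal S_1}\mathbb E\big[(D(s_S)-\varepsilon)M(S,s)\big]\ge-2\mu|\mathcal S_1|.\qquad\square$$

**Corollary 1** *Let $\sigma:\{\pm1\}^k\to[0,1]$, and take a test for which $\{\emptyset\}$ is safe and $\mathbb E[D\sigma]=-\kappa<0$. Suppose that*
$$\sigma(s_S)=\lambda_S+\sum_{i=1}^N\mathrm{Tr}(A_{S,i}B_i(s))$$
*for all $S\in\mathcal T$ and all $s$. Here $\lambda_S\ge0$, and $A_{S,i}$, $B_i(s)$ are positive semidefinite of order $b_i$. Then*
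$$\kappa|\mathcal T|\le2\sum_{i=1}^N\sum_{j\ge0}2^{-j}\,u\big(b_i,\ C(j+1)\log(2b_i)\big).$$

**Proof.** Each trace is at most 1, since all terms are nonnegative. Also $\mathbb E\,D>0$, since $\{\emptyset\}$ is safe. Multiply the identity by $D(s_S)$, average over $s$, sum over $S$, and apply Proposition 1 to each block. $\square$

### 3.2 A test for the 5-clique

Now let $k=5$. The slack of (1) with $c=5$ is
$$f(z)=\big((z_1+\dots+z_5)^2-1\big)/4.$$
It equals 6 at the two constant vectors, and 2 at the ten vectors with a 4–1 split. It vanishes at the other twenty vectors, which we call *roots*.

**Definition 2** *A complex on $[5]$ is* rich *if, after a permutation of $[5]$, it contains all the faces in one of the following lists:*

- *(I) $1234$ and $5$;*
- *(II) $123$, $124$, $125$ and $345$;*
- *(III) $134$, $135$, $145$, $234$, $235$ and $245$.*

**Lemma 2** *There is a test with $\mathbb E[Df]<0$ for which every complex that is not rich is safe.*

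**Proof.** Let $\Gamma$ be a complex that is not rich. Let $g$ be carried by $\Gamma$ and vanish at the roots, and suppose first that $g$ is even or odd. Write $a_0$ for its value at $(1,\dots,1)$, and $a_i$ for its value when only coordinate $i$ is $-1$. These six numbers determine $g$. We claim that
$$a_0^2\ge a_1^2+\dots+a_5^2. \tag{5}$$

Suppose that some singleton, say $\{5\}$, is not a face. Then $g$ does not depend on $z_5$. Changing $z_5$ shows that $a_5=a_0$ and $a_1=\dots=a_4=0$, so (5) holds.

We may now assume that all singletons are faces. Since (I) is excluded, there are no faces of size 4 or 5. When $|T|$ has the same parity as $g$, the coefficient of $\prod_{i\in T}z_i$ in $g$ is
$$\frac1{16}\Big(a_0+\sum_{i=1}^5a_i-2\sum_{i\in T}a_i\Big).$$

If $g$ is even, the five coefficients with $|T|=4$ vanish. This forces $a_1=\dots=a_5$ and $a_0=3a_1$, so (5) holds.

If $g$ is odd, the coefficient with $T=[5]$ vanishes, so $a_0=a_1+\dots+a_5$. The coefficient with $T=[5]\setminus\{i,j\}$ is then $(a_i+a_j)/8$. Let $Z$ be the graph on $[5]$ whose edges are the pairs with $a_i+a_j=0$. The complement of each non-edge of $Z$ is a face of $\Gamma$. There are three cases.

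- At least four of $a_1,\dots,a_5$ are zero. Then (5) holds with equality.
- Exactly three are zero, say $a_3,a_4,a_5$. Then $Z$ has no edge between $\{1,2\}$ and $\{3,4,5\}$. This gives (III), a contradiction.
- At most two are zero. Then $Z$ is bipartite, since an edge joins either two values of opposite sign or the two zeros. A bipartition with sides of sizes 2 and 3 would give (II). The only bipartite graph on five nodes without such a bipartition is the star $K_{1,4}$. So, up to order, $(a_1,\dots,a_5)=(-t,t,t,t,t)$. Then $a_0=3t$, and (5) holds.

This proves the claim.

Define $D_0$ to be $1$ at the constant vectors, $-4/5$ at the 4–1 splits, and $0$ at the roots. For $g$ as above, (5) gives
$$\sum_zD_0(z)g(z)^2=2\Big(a_0^2-\tfrac45\sum_{i=1}^5a_i^2\Big)\ge\tfrac25a_0^2,$$
which is positive unless $g=0$. The parity assumption can be dropped. Indeed, the even and odd parts of $g$ are also carried by $\Gamma$ and vanish at the roots, and their cross term cancels because $D_0$ is even.

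Thus, on the space of functions carried by $\Gamma$, the form $\sum_zD_0g^2$ is positive definite on the kernel of the semidefinite form $\sum_{z\text{ root}}g(z)^2$. Adding a large enough multiple $\Lambda$ of the second form to the first gives a positive definite form. (This is Finsler's lemma, and follows from compactness of the unit sphere.) There are finitely many complexes, so one $\Lambda$ serves for all of them.

Give $D_0$ the value $\Lambda$ at the roots, scale it into $[-1,1]$, and call the result $D$. Every complex that is not rich is then safe for a small enough $\varepsilon$. Since $f$ vanishes at the roots, $\mathbb E[Df]$ is a positive multiple of $2\cdot6-10\cdot\frac45\cdot2=-4$. $\square$

**Lemma 3** *For this test, $u(b,\ell)=O(\varphi(b\ell^3))$ for all $b,\ell\ge1$.*

**Proof.** Let $\mathcal K$ be as in Definition 1, and let $n_h\le32b\ell^h$ be its number of faces of size $h$. Up to a constant factor, it suffices to count the copies of the three lists in $\mathcal K$.

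The number of copies of (I) is at most $n_4n_1$. We have $n_1\le32b\ell$ and $n_1\le n$, and so also $n_1\le\sqrt{32nb\ell}$. Hence
$$n_4n_1=O\big(\min\{b^2\ell^5,\ \sqrt n\,b^{3/2}\ell^{9/2}\}\big)=O(\varphi(b\ell^3)).$$

For (II), suppose that a pair of nodes lies in $d$ faces of size 3. It plays the role of $\{1,2\}$ in at most $\min\{d^3,n_3\}\le d\,n_3^{2/3}$ copies. Summing over pairs gives at most $3n_3^{5/3}$. This is at most $3\varphi(n_3)$, because $n_3\le n^3$.

For (III), let $G_v$ be the graph of pairs that form a face of size 3 with the node $v$. Let $e_v$ be its number of edges, so that $\sum_ve_v=3n_3$. A copy consists of two nodes $v,w$ and a triangle common to $G_v$ and $G_w$. A graph with $e$ edges has at most $e^{3/2}$ triangles. The number of copies is therefore at most
$$\sum_{v,w}e_v\sqrt{e_w}=3n_3\sum_w\sqrt{e_w}\le3n_3\min\{3n_3,\sqrt{3nn_3}\}\le9\varphi(n_3).$$
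Since $n_3\le32b\ell^3$, the result follows. $\square$

### 3.3 The bound for 2-circulant inequalities

**Theorem 1** *There is an absolute constant $\eta>0$ with the following property. Fix $c\ge5$ with $c\equiv1\pmod4$, and let $n$ be sufficiently large. Suppose that a relaxation of $\mathrm{CUT}_n$ with block orders $b_1,\dots,b_N$ implies all inequalities (1) of length $c$, or merely their versions with right-hand side increased by $\eta$. Then*
$$\sum_{i=1}^N\varphi\big(b_i\log^3(2b_i)\big)=\Omega(n^5),$$
*where the implicit constant depends only on $c$.*

**Proof.** Take the test of Lemma 2. Choose $0<\eta\le1$ so that $\sigma=(f+\eta)/7$ satisfies $\mathbb E[D\sigma]<0$. Note that $\{\emptyset\}$ is not rich, and is therefore safe.

Let $r=(c-5)/4$ and $n'=\lfloor n/(2r+1)\rfloor$. Choose $n'$ *base* nodes. To each base node $v$, assign $r$ further nodes as copies of $v$, and $r$ as copies of $\bar v$. Extend every $s\in\{\pm1\}^{n'}$ to $V_n$ by giving these copies the signs $s_v$ and $-s_v$, respectively, and giving unused nodes the sign $+1$.

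For a tuple $S=(p_1,\dots,p_5)$ of distinct base nodes, consider the sequence
$$p_1,\ p_2,\ \underbrace{\bar p_1,\bar p_2,p_1,p_2,\ \dots,\ \bar p_1,\bar p_2,p_1,p_2}_{r\text{ groups of four}},\ p_3,\ p_4,\ p_5.$$
Use a fresh copy for each term under the brace. This gives $c$ distinct nodes, and hence an inequality (1).

Five of the cyclically consecutive triples in the sequence are those of the cycle $p_1,\dots,p_5$. All the others have the form $(p,q,\bar p)$, and $\Delta(p,q,\bar p)=0$. By (2), the slack of this inequality at the extension of $s$ is $f(s_S)$.

Lemma 1 now gives a factorisation of $\sigma(s_S)$ as in Corollary 1, on the $n'$ base nodes. By that corollary and Lemma 3,
$$(n')^5=O\Big(\sum_{i=1}^N\sum_{j\ge0}2^{-j}(j+1)^6\,\varphi\big(b_i\log^3(2b_i)\big)\Big).$$
Here we used the fact that $\varphi$ can only increase when $n'$ is replaced by $n$. The series in $j$ converges, and $n'=\Omega(n)$. $\square$

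**Corollary 2** *Under the assumptions of Theorem 1:*

*(a) if all blocks have order at most $b$, then $N=\Omega\big(n^5/(\varphi(b)\log^6(2b))\big)$;*

*(b) the number of entries is $\Omega(n^5/\log^6n)$, and it is $\Omega(n^5)$ if the block orders are bounded by a constant;*

*(c) the total order $\sum_ib_i$ is $\Omega(n^3/\log^3n)$.*

**Proof.** Part (a) is immediate. For (b), we may assume that all $b_i\le n^3$, and then use $\varphi(t)\le t^2$. For (c), merge the blocks into one of order $b=\sum_ib_i$. Theorem 1 gives $\sqrt n\,(b\log^3(2b))^{3/2}=\Omega(n^5)$. $\square$

## 4 A Matching Construction

We now show that Corollary 2(a) is attained, apart from the logarithmic factor, for the whole extended family at once. For distinct nodes, the next lemma is Theorem 4 of Letchford [17]. We give a short proof that covers arbitrary literals.

**Lemma 4** *If $x$ satisfies the triangle inequalities and $x(v_0,v_1)\in\{0,1\}$, then $x$ satisfies (2).*

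**Proof.** Put $r=x(v_0,v_1)$. For $0\le i<c$, let
$$w_i=1-x(v_i,v_{i+2}),\qquad t_i=1+w_i-x(v_i,v_{i+1})-x(v_{i+1},v_{i+2}).$$
Each $t_i$ is the slack of a triangle inequality, and the left-hand side of (2) is $\sum_i(t_i+w_i)$.

Let $T_0,W_0$ be the sums of $t_i,w_i$ over even $i$, and $T_1,W_1$ the sums over odd $i$. The alternating sum of the $t_i$ telescopes to
$$T_0-T_1=1-2r+W_0-W_1.$$
The left-hand side of (2) therefore equals both
$$2T_1+2W_0+1-2r\qquad\text{and}\qquad2T_0+2W_1-1+2r.$$

Since $c\equiv1\pmod4$, the walk $v_0,\bar v_2,v_4,\dots$ reaches $\bar v_1$ after $(c+1)/2$ steps, and its $x$-length is $W_0$. Likewise, the walk $v_1,\bar v_3,v_5,\dots$ reaches $v_0$ after $(c-1)/2$ steps, and its $x$-length is $W_1$. Hence $W_0\ge1-r$ and $W_1\ge r$. The first expression is at least 3 when $r=0$, and the second is at least 3 when $r=1$. $\square$

**Theorem 2** *For every integer $b$ with $1\le b\le n^3$, there is a relaxation of $\mathrm{CUT}_n$ that has $O(n^5/\varphi(b))$ blocks of order at most $b$ and implies the extended family.*

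**Proof.** Introduce a variable $y_U$ for each $U\subseteq V_n$ of even size at most 6, with $y_\emptyset=1$ and $y_{\{v,w\}}=1-2x(v,w)$. Let $\mathcal L$ be the linear functional that maps $\prod_{v\in U}s_v$ to $y_U$. Products are reduced using $s_v^2=1$.

Identify the literals $v$ and $\bar v$ with $s_v$ and $-s_v$. For three literals, put $h=1+p_1p_2+p_2p_3+p_1p_3$. We will enforce
$$\mathcal L\big((1+pq)h\big)\ge0\qquad\text{for all literals }p,q,p_1,p_2,p_3. \tag{6}$$

We first check that (6) suffices. Fix $p,q$, and define $\mathcal L_\pm(g)=\mathcal L((1\pm pq)g)/2$ for even quadratic $g$. By (6), both functionals are nonnegative on every $h$. Taking repeated literals shows that they are also nonnegative on $1$ and on $1\pm p_1p_2$.

The numbers $\lambda_\pm=\mathcal L_\pm(1)$ sum to 1. If one of them is zero, the corresponding functional vanishes. If $\lambda_\pm>0$, the point
$$x^\pm(v,w)=\mathcal L_\pm(1-s_vs_w)/(2\lambda_\pm)$$
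satisfies the triangle inequalities. Moreover $x^+(p,q)=0$ and $x^-(p,q)=1$. Since $x=\lambda_+x^++\lambda_-x^-$, Lemma 4 shows that $x$ satisfies every inequality (2) with $(v_0,v_1)=(p,q)$.

If $b<18$, we impose the $O(n^5)$ linear inequalities (6) directly. Otherwise, let
$$\alpha=\lfloor\min\{b/18,\ n\}\rfloor,\qquad\alpha'=\big\lfloor\sqrt{b/(18\alpha)}\big\rfloor .$$
Both lie between 1 and $n$. Take two partitions of $V_n$: one into $\lceil n/\alpha\rceil$ classes of size at most $\alpha$, and one into $\lceil n/\alpha'\rceil$ classes of size at most $\alpha'$.

Let $X$ be a union of at most two classes of the first partition, and $Y$ a union of at most three classes of the second. Define
$$\mathcal M=\{s_ts_vs_w:\ t\in X,\ v,w\in Y\}.$$
For each such $X$ and $Y$, we require the matrix $(\mathcal L(gg'))_{g,g'\in\mathcal M}$ to be positive semidefinite. Every cut satisfies these constraints, with $y_U=\prod_{v\in U}s_v$. Each block has order at most $18\alpha(\alpha')^2\le b$. The number of blocks is
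$$O\big(n^5/(\alpha^2(\alpha')^3)\big)=O\big(n^5/(\sqrt\alpha\,b^{3/2})\big)=O(n^5/\varphi(b)).$$

Given five literals as in (6), choose $X$ containing the nodes of $p,q$, and $Y$ containing the nodes of $p_1,p_2,p_3$. Then $g=(p+q)h$ lies in the span of $\mathcal M$, so $\mathcal L(g^2)\ge0$. Since $h$ takes only the values 0 and 4, we have $g^2=8(1+pq)h$. This proves (6). $\square$

Three special cases are essentially known relaxations. The case $b=1$ is a lift-and-project relaxation [3, 17]. The case $b=\Theta(n)$ uses matrices of the Lovász–Schrijver type [19]. The case $b=\Theta(n^3)$ corresponds to the third level of Lasserre's hierarchy [14, 15]. Theorem 1 shows that each of them has the best possible number of blocks for its block order, up to logarithmic factors.

## 5 Other Valid Inequalities

The same method determines the exponent for any fixed inequality. Consider a valid inequality for $\mathrm{CUT}_k$ with a non-zero left-hand side. Scale it so that its slack $\sigma$ takes values in $[0,1]$. Its *copies* are the inequalities obtained by applying it to the tuples in $\mathcal T$.

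For $\beta\ge0$ and a complex $\Gamma$ on $[k]$, define
$$\rho_\beta(\Gamma)=\max\Big\{\sum_{i=1}^kt_i:\ t\in[0,1]^k,\ \ \sum_{i\in T}t_i\le\beta\ \ (T\in\Gamma)\Big\}.$$
Let $\gamma$ be the largest of these finitely many values with the following property: $\sigma$ is a sum of squares of functions, each carried by some $\Gamma$ with $\rho_\beta(\Gamma)\ge\gamma$. Such a value exists, since $\sqrt\sigma$ is carried by the full complex.

**Theorem 3** *Fix the inequality and $\beta\ge0$. Some relaxation with $O(n^{k-\gamma})$ blocks of order $O(n^\beta)$ implies all copies of the inequality. Every relaxation with blocks of order $O(n^\beta)$ that does so has at least $n^{k-\gamma}/(\log n)^{O(1)}$ blocks.*

**Proof.** For the upper bound, define $\mathcal L$ as in Section 4, now on all monomials of degree at most $2k$. Take a complex $\Gamma$ with $\rho_\beta(\Gamma)\ge\gamma$, and an optimal $t$. For each $i\in[k]$, partition $V_n$ into $O(n^{1-t_i})$ classes of size $O(n^{t_i})$.

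For every choice of classes $X_1,\dots,X_k$, one from each partition, form a block as before from the monomials $\prod_{i\in T}s_{v_i}$ with $T\in\Gamma$ and $v_i\in X_i$. This gives $O(n^{k-\gamma})$ blocks of order $O(n^\beta)$. They enforce $\mathcal L(g(s_S)^2)\ge0$ for every $S$ and every $g$ carried by $\Gamma$. Doing this for all such $\Gamma$ enforces $\mathcal L(\sigma(s_S))\ge0$.

For the lower bound, at least one block is needed, because $\mathrm{CUT}_n$ is full-dimensional. So assume that $\gamma<k$. Consider the convex cone generated by the squares of functions carried by complexes with $\rho_\beta>\gamma$. It is closed, because its generators with $\mathbb E[g^2]=1$ form a compact subset of a hyperplane that avoids the origin. It does not contain $\sigma$, by the choice of $\gamma$.

Take a function that separates $\sigma$ from this cone, add a small positive constant, and rescale. We obtain a test with $\mathbb E[D\sigma]<0$ for which every complex with $\rho_\beta>\gamma$ is safe. In particular, $\{\emptyset\}$ is safe.

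Now let $\Gamma$ be unsafe. By LP duality, there are nonnegative weights $w_T$ ($\emptyset\ne T\in\Gamma$) and $w'_i$ ($i\in[k]$) such that
$$w'_i+\sum_{T\ni i}w_T\ge1\quad(i\in[k]),\qquad\beta\sum_Tw_T+\sum_iw'_i=\rho_\beta(\Gamma)\le\gamma.$$
We use the fractional form of Shearer's inequality [2, 9]. It states that, if weights on subsets of $[k]$ cover every element at least once, then a set of $k$-tuples has size at most the product of the sizes of its projections onto those subsets, each raised to its weight.

Apply this to the tuples with $\mathcal K[S]=\Gamma$, where $\mathcal K$ is as in Definition 1. Their projection onto a face $T$ has size $O(b\ell^k)$, and their projection onto one coordinate has size at most $n$. For $b=O(n^\beta)$ and $\ell\ge1$, it follows that $u(b,\ell)=O(n^\gamma\ell^{K})$ for a constant $K$. Lemma 1 and Corollary 1 now give $n^k\le N\,n^\gamma(\log n)^{O(1)}$. $\square$

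Observe that $\rho_\beta(\Gamma)=k$ exactly when all faces of $\Gamma$ have size at most $\beta$. Suppose that $\sigma$ is a sum of squares of polynomials of degree at most $d$, and that $d$ is minimal. Theorem 3 then shows that the least order of a single block implying all copies is $n^{d+o(1)}$. The exponent in the lower bound of [16] is $(d-1)/2$.

## 6 Concluding Remarks

The $O(n^5)$ formulation behind the algorithm of Kaparis and Letchford has optimal size among LPs, and among SDPs with blocks of bounded order. Arbitrary semidefinite blocks can reduce the number of constraints greatly, but can reduce the number of entries by at most a polylogarithmic factor. Discarding all but one fixed length, or increasing the right-hand sides by a small constant, does not change this.

Two questions remain. The first is whether the logarithm in Theorem 1 can be removed when the block orders are unbounded. It arises from the degree $m$ needed in Proposition 1 to control the smallest eigenvalue. The second is the true time complexity of separation. A cutting-plane algorithm chooses its inequalities after seeing the edge weights, and our bounds do not restrict it.
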